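\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\chrrp}{CHR$^{\textrm{rp}}$}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{CHR meets the Cell Probe Model\\
{\normalsize Lower Bounds for On-line Built-in Constraints and Incremental
Congruence Closure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Koninck's meta-complexity theorem for Constraint Handling Rules with rule
priorities charges $B\cdot(K+S)$ for $B$ constant time tell constraints, where
a variable occurs in at most $K$ index keys and $S$ suspended matches. We show
how far this charge can be reduced by any on-line implementation when $K$ and
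$S$ are small. For a goal of $m$ constraints, $B\leq m$ and
$K,S\leq(\log m)^{1/12}$, a two-rule program over equality has optimal expected
runtime $\Theta(m\log(2+BK/m))$, and a two-rule program over small sets has
optimal expected runtime $\Theta(m+BS)$. The lower bounds are unconditional.
They hold in the cell probe model with polylogarithmic word size, and allow
amortization, bounded error and free preprocessing of the goal. As a
consequence, incremental congruence closure needs $\Omega(m\log\log m)$ time
for $m$ operations, and so is strictly harder than union-find.
\end{abstract}

\section{Introduction}
Constraint Handling Rules (CHR) \cite{chr} is a language of multi-headed rules
that run on top of a built-in constraint solver. A CHR program is normally used
on-line: the host program adds a constraint, and learns whether the constraints
so far are consistent before it adds the next one.

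A meta-complexity theorem bounds the runtime of a rule based program by
counting logical events, such as assertions and partial rule matches. For the
ground Logical Algorithms language, Ganzinger and McAllester \cite{la} show
that constant time per event suffices if rule priorities are static. De Koninck
\cite{dk} extends their result to \chrrp{}, that is, CHR with rule priorities,
including logical variables and built-in constraints. The extension has a
price. After each tell constraint, his implementation rehashes the index keys
that contain an affected variable, and rechecks the guards suspended on it.
With a constant time solver, this adds the terms $BK$ and $BS$ to the bound.

This paper asks whether these two terms belong to that implementation or to the
language. For goals of $m$ constraints, $B\leq m$ tell constraints, and
$K,S\leq(\log m)^{1/12}$, we answer the question up to constant factors.
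The term $BS$ cannot be reduced, even for a solver that only performs bitwise
operations on single words (Theorem~\ref{the:set}). The term $BK$ can be
reduced to $m\log(2+BK/m)$ if arguments are variables or constants, by the
classical method of processing the smaller half (Theorem~\ref{the:upper}). Our
main result is that no on-line implementation reduces it further
(Theorem~\ref{the:eq}).

The hard program for the second term is the congruence rule for one binary
function, so the result also applies outside of CHR. Congruence closure has had
an $\Oh(m\log m)$ algorithm since 1980 \cite{dst}, and the same bound holds
incrementally \cite{no}. To our knowledge, nothing beyond the inverse Ackermann
lower bound for union-find \cite{fs} was known. We prove that the incremental
problem needs $\Omega(m\log\log m)$ time (Corollary~\ref{cor:cc}).

\paragraph{Overview}
Section~\ref{sec:prelim} recalls the meta-complexity theorem and defines the
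machine model and the two hard programs. Section~\ref{sec:upper} gives the
upper bound. Section~\ref{sec:conflict} proves a general lower bound for
detecting conflicts between requests, and Section~\ref{sec:lower} applies it to
both programs. Section~\ref{sec:conclusions} discusses related work and open
questions.

\section{\chrrp{} and the Cell Probe Model}\label{sec:prelim}
We first state the known upper bound (Section~\ref{sec:prelim:meta}). We then
say what counts as an implementation (Section~\ref{sec:prelim:model}) and
present the programs that we analyse (Section~\ref{sec:prelim:programs}).
Throughout, $\log$ is the binary logarithm and $[m]=\{1,\ldots,m\}$.

\subsection{The Meta-Complexity Result}\label{sec:prelim:meta}
A \chrrp{} rule $p::H^k\backslash H^r\iff g\mid C$ applies to distinct stored
constraints that match the heads $H^k$ and $H^r$, if the built-in store entails
the guard $g$ (an \emph{ask} constraint). Firing it removes the constraints that
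match $H^r$ and adds the body $C$. Built-in constraints in $C$ are called
\emph{tell} constraints. An applicable instance of highest priority fires
first. The program \emph{fails} if the built-in store becomes unsatisfiable. A
\emph{strong prefix firing} is a match for an initial part of the heads of a
rule, in a state in which no instance of higher priority can fire.

Let $A_s$ and $A_d$ be the numbers of asserted constraints that occur in a
static and in a dynamic priority rule, and let $P_s$ and $P_d$ be the numbers
of strong prefix firings of such rules. We write $M=A_s+A_d+P_s+P_d$. Let $N$
be the number of distinct priorities and $B$ the number of tell constraints
asserted in rule bodies. A \emph{key} is a tuple of arguments shared between a
partial match and the next head. Let every variable occur in at most $K$
distinct keys, and in at most $S$ matches that are suspended on an undecided
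guard or head pattern.

\begin{theorem}[{\cite[Theorem 6]{dk}}]\label{the:dk}
Assume that hash table operations take constant time and that the inverse
Ackermann function is a constant. If ask and tell constraints cost
$C^{\mathit{ask}}$ and $C^{\mathit{tell}}$, then a \chrrp{} program can be
executed in time
\[\Oh\bigl((1+C^{\mathit{ask}})(A_s+P_s+(A_d+P_d)\log N)
+B\,C^{\mathit{tell}}(K+C^{\mathit{ask}}S)\bigr).\]
\end{theorem}
The implementation behind this theorem can be used on-line, by treating a
constraint from the host like one from a rule body.

\subsection{On-line Implementations}\label{sec:prelim:model}
An on-line implementation of a program receives a goal of $m$ constraints, and
then a sequence of further constraints, called \emph{requests}. It answers each
request with \emph{consistent} or \emph{failed} before it sees the next one. A
request sequence is \emph{consistent} if the program does not fail on it. We
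require the following: if a consistent sequence is followed by one arbitrary
request, then the answer to that request is correct with probability at least
$2/3$.

We measure time in the cell probe model \cite{yao}. The memory has $2^w$ cells
of $w$ bits, where $\log m\leq w\leq(\log m)^c$ for a fixed constant $c$. A
\emph{probe} reads a cell and may overwrite it. The initial memory is an
arbitrary function of the goal and a random string. A request is handled by a
decision tree of probes, which depends only on the goal, the random string and
the request. The tree is defined for all memory contents. Only these probes are
charged, whether they are made for rule matching or for the built-in solver. A
lower bound in this model is also a lower bound on the runtime on a word RAM.

For convenience, $m$ is a power of two. All lower bounds hold once $m$ exceeds
a threshold that depends only on $c$. We write
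\[\Lambda=(\log m)^{1/12}.\]

\subsection{Two Programs}\label{sec:prelim:programs}
\begin{example}[Congruence]\label{ex:eq}
The following program states that the first two arguments of \texttt{f}/3
determine the third.
\begin{verbatim}
1 :: f(X,Y,U) \ f(X,Y,V) <=> U = V.
1 :: eq(X,Y) <=> X = Y.
\end{verbatim}
Its goals have the form $\{\texttt{f}(X_i,Y_i,i)\mid i\in[m]\}$, where the
$(X_i,Y_i)$ are distinct pairs of variables. A request is an \texttt{eq}/2
constraint on two variables of the goal. We write $X\sim X'$ if $X=X'$ is
entailed. The program fails exactly when $X_i\sim X_j$ and $Y_i\sim Y_j$ for
some $i\neq j$. For a consistent sequence of $B\leq m$ requests we have
$M=\Theta(m)$ and $S=0$. The keys are the pairs $(X_i,Y_i)$, so $K$ is the
largest number of \texttt{f}/3 constraints that come to share a variable.
\end{example}

\begin{example}[Disjoint Sets]\label{ex:set}
Here variables range over subsets of $[\log m]$. The solver offers the tell
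constraint \texttt{C in X}, for a number \texttt{C}, and the ask constraint
\texttt{meets(X,Y)}, which states that two sets intersect. Both take constant
time if the known elements of each set are kept in one word.
\begin{verbatim}
1 :: disjoint(X,Y) <=> meets(X,Y) | false.
1 :: add(C,X) <=> C in X.
\end{verbatim}
A goal consists of $m$ \texttt{disjoint}/2 constraints, and the requests are
\texttt{add}/2 constraints. For a consistent sequence of $B\leq m$ requests we
have $M=\Theta(m)$ and $K=0$, and $S$ is the largest number of
\texttt{disjoint}/2 constraints on one variable.
\end{example}

Theorem~\ref{the:dk} gives the bounds $\Oh(m+BK)$ and $\Oh(m+BS)$ for these
programs.

\section{Rehashing the Smaller Half}\label{sec:upper}
This section shows by how much the term $BK$ can be improved with a known
method, that of Downey, Sethi and Tarjan \cite{dst}. We only adapt its analysis
to the parameters of Theorem~\ref{the:dk}. Call an execution \emph{flat} if all
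arguments of CHR constraints are variables or constants, ask and tell
constraints take constant time, and each tell constraint unifies two variables,
binds a variable to a constant, or binds nothing.

\begin{theorem}\label{the:upper}
Under the assumptions of Theorem~\ref{the:dk}, flat executions of a \chrrp{}
program can be carried out in time
\[\Oh\bigl(M\log(2+BK/M)+BS+(A_d+P_d)\log N\bigr).\]
\end{theorem}
\begin{proof}
The implementation in \cite[Section 5]{dk} hashes a key after replacing its
variables by identifiers. It creates $\Oh(M)$ keys, at most one for each
scheduled prefix firing or prefix extension, and each key has $\Oh(1)$ argument
positions. In the proof of Theorem~\ref{the:dk}, $K$ is only used to bound the
number of keys rehashed after a tell constraint, at constant amortized cost
each. So it suffices to reduce that number. We may assume $B\geq1$.

For each class of unified variables, keep a doubly linked list of the key
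positions in which it occurs, and the length of this list, called its weight.
Binding a class to a constant makes its positions ground for good, and so costs
$\Oh(M)$ in total. When classes of weights $x\leq y$ are unified, the second
one keeps its identifier, and at most $x$ keys are rehashed.

Let $V=\Oh(K)$ bound the sum of any two weights, and let $\theta=M/B$. Give a
class of weight $x$ the potential
$\int_0^x\ln\frac{V+\theta}{z+\theta}\,dz\geq0$. Creating a position raises the
total potential by at most $\ln(1+V/\theta)$, and deleting one does not raise
it. A unification lowers it by
\[\int_0^x\ln\frac{y+z+\theta}{z+\theta}\,dz,\]
which is non-negative, and at least $x\ln(3/2)$ if $x\geq\theta$. The
unifications with $x\geq\theta$ therefore cost $\Oh(M\ln(1+V/\theta))$
together. The others cost $\Oh(B\theta)=\Oh(M)$.
\end{proof}

\section{Conflict Systems}\label{sec:conflict}
In both hard programs, failure is caused by two requests that are harmless on
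their own. This section bounds the cost of detecting such pairs. We define the
setting in Section~\ref{sec:conflict:def}, prove the bound in
Section~\ref{sec:conflict:cost}, and construct suitable graphs in
Section~\ref{sec:conflict:graphs}.

\subsection{Definitions}\label{sec:conflict:def}
Graphs may have parallel edges, and $e(X,Y)$ is the number of edges between $X$
and $Y$. We fix $\eta=1/100$.

\begin{definition}[Sparse Graph]
A bipartite graph with sides $U$ and $Q$ is \emph{$(d,\kappa)$-sparse} if
$e(X,Y)\leq d(|X|+|Y|)/2$ for all $X\subseteq U$ and all $Y\subseteq Q$ with
$|Y|\leq\kappa$.
\end{definition}
For $X=\{u\mid e(u,Y)>d\}$ we have $d|X|\leq e(X,Y)$. Hence in a sparse graph,
\begin{equation}\label{eq:sparse}
\sum_{u\,:\,e(u,Y)>d}e(u,Y)\leq d|Y|\qquad\text{whenever }|Y|\leq\kappa.
\end{equation}

\begin{definition}[Conflict System]
A \emph{conflict system} with positive integer parameters $(\nu,D,d,T)$
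consists of a goal, an initial request sequence, a graph, and a rule that marks
vertices as \emph{blocked}. The graph is bipartite, $D$-regular and
$(d,\nu/\sqrt T)$-sparse. Its sides $U$ and $Q$ have $\nu$ vertices each, and
every vertex is labeled with a request.

A \emph{run} has $T$ steps. Step $k$ first draws $q_k\in Q$ and then
$u_k\in U$. All draws are uniform and independent. A vertex that is not blocked
when it is drawn is \emph{executed}: its request is appended to the sequence.
The following must hold.
\begin{description}
\item[(C1)] The set of blocked vertices is a function of the draws so far, and
never shrinks. Initially it has at most $\eta\nu$ elements, and each draw adds
at most $\eta\nu/(2T)$.
\item[(C2)] The request sequence is always consistent.
\item[(C3)] If $u\in U$ has been executed and $q$ is a neighbor of $u$ that was
not initially blocked, then appending the request of $q$ to the current
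sequence causes failure.
\end{description}
\end{definition}

\subsection{The Cost of a Run}\label{sec:conflict:cost}
We need a standard change of measure inequality. It says that a variable of low
entropy is of little help in predicting a long random sequence. $H$ denotes
Shannon entropy in bits.

\begin{lemma}[Short Advice]\label{lem:advice}
Let $u_1,\ldots,u_\ell$ and $\xi$ be jointly distributed random variables with
finite ranges. For each value $x$ of $\xi$, let
$f^x_k(u_1,\ldots,u_k)\in[0,1]$ satisfy
$\Ex[f_k^x\mid u_1,\ldots,u_{k-1}]\leq p_x$ for all $k$, where the expectation
is not conditioned on $\xi$. Then
\[\Ex\sum_{k}f_k^\xi\leq H(\xi)+\tfrac32\,\ell\,\Ex\,p_\xi.\]
\end{lemma}
\begin{proof}
Let $F_x=\sum_kf_k^x-\frac32\ell p_x$. Since $2^f\leq1+f$ on $[0,1]$ and
$1+p\leq2^{3p/2}$, taking conditional expectations for $k=\ell,\ldots,1$ gives
$\Ex\,2^{F_x}\leq1$. With $\rho(x)=\Pr[\xi=x]$ we get
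$\Ex[\rho(\xi)2^{F_\xi}]\leq\sum_x\rho(x)\,\Ex\,2^{F_x}\leq1$. Jensen's
inequality now gives $\Ex\,F_\xi\leq\Ex\log(1/\rho(\xi))=H(\xi)$.
\end{proof}

The idea of the next proof is as follows. An executed vertex $u$ has to change
the answers of its $D$ neighbors, so it must alter a cell that each of them
reads. It could do so cheaply through a cell that very many vertices read, such
as a log of recent requests. But a fast implementation cannot consult such logs
at every time scale. At a scale that it skips, it has to use cells with few
readers. By sparsity, one probe to such a cell serves only about $d$ edges.

\begin{lemma}[Conflict Cost]\label{lem:conflict}
Let a conflict system have $D\leq(\log m)^{1/6}$ and $T\geq\sqrt m$. Then every
on-line implementation makes at least $\eta^2TD/(12d)$ expected probes during a
run.
\end{lemma}
\begin{proof}
Let $\mu=\eta^2D/d$ and suppose that the expected number of probes is less than
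$\mu T/12$. Probabilities are over the draws and the random string. All terms
$o(\cdot)$ are for $m\to\infty$, uniformly over the systems in the statement.

\medskip\noindent\emph{Step 1: choosing an epoch.}
Let $\beta=w^2+1$, $\lambda_j=\lceil\sqrt T\rceil\beta^j$ and
$J=\lfloor\log m/(8\log\beta)\rfloor$. Then $J=\Theta(\log m/\log\log m)$ and
$\lambda_J\leq2Tm^{-1/8}$. For integers $T/2\leq\tau<T$ and $1\leq j\leq J$,
the \emph{tail} consists of the last $\lambda_{j-1}$ of the steps
$1,\ldots,\tau$. The \emph{epoch} consists of the
$\ell=\lambda_j-\lambda_{j-1}=w^2\lambda_{j-1}$ steps before the tail. Let $W$
be the set of cells probed in the epoch but not in the tail. Consider the
following quantities:
\begin{enumerate}
\item[(a)] the expected number of probes in step $\tau+1$;
\item[(b)] the expected number of probes in the epoch, divided by $\ell$;
\item[(c)] the expected number of probes in the tail, divided by
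$\lambda_{j-1}$;
\item[(d)] $J$ times the probability that step $\tau+1$ probes a cell of $W$.
\end{enumerate}
There are at least $T/3$ values of $\tau$, so each of (a), (b) and (c) has
average at most $\mu/4$ over $(\tau,j)$. For fixed $\tau$, the sets $W$ for
different $j$ are disjoint, so the average of (d) is at most that of (a). We
fix a pair $(\tau,j)$ for which the sum of the four quantities is at most
$\mu$. Each of them is then at most $\mu$.

Let $Z$ consist of the random string and the draws before the epoch. Let $Q_0$
be the set of vertices of $Q$ that are not blocked when the epoch starts. By
(C1), at most $\lambda_j\eta\nu/T\leq\nu m^{-1/8}$ of them are blocked after
step $\tau$. So if $Y\subseteq Q_0$ is determined by the random string and the
first $\tau$ steps, then
\begin{equation}\label{eq:next}
\Ex|Y|/\nu\leq\Pr[q_{\tau+1}\in Y\text{ and }q_{\tau+1}\text{ is executed}]
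+m^{-1/8}.
\end{equation}

\medskip\noindent\emph{Step 2: a memory without the epoch.}
The \emph{true memory} is the memory after step $\tau$. Let $\sigma$ list the
cells probed in the tail, with their contents in the true memory. The
\emph{hybrid memory} is the memory at the start of the epoch, overwritten with
$\sigma$. It is determined by $(Z,\sigma)$ and agrees with the true memory
outside $W$.

Let $t=\lfloor\eta D/d\rfloor$. For $q\in Q_0$, let $\pi(q)$ be the set of
cells in the first $t$ probes that the request of $q$ makes on the hybrid
memory. Let $Q_W=\{q\in Q_0\mid\pi(q)\cap W\neq\emptyset\}$. The computations
on the two memories coincide until they probe a cell of $W$. Thus a vertex of
$Q_W$ also probes $W$ on the true memory. For a vertex of $Q_0\setminus Q_W$,
the computations coincide for $t$ probes, including any answer given by then.
From (d) and \eqref{eq:next},
\begin{equation}\label{eq:delta}
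\Ex|Q_W|/\nu\leq\mu/J+m^{-1/8}\leq\delta,\qquad
\text{where }\delta=2D/J=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the advice.}
For a cell $a$, let $Y_a=\{q\in Q_0\mid a\in\pi(q)\}$. Note that
$\sum_a|Y_a|\leq t\nu\leq D\nu$. Call $a$ \emph{heavy} if
$|Y_a|>\nu/(D^3\ell)$, and \emph{light} otherwise. The heavy cells are
determined by $(Z,\sigma)$, and there are at most $L=D^4\ell$ of them. Let
$W_h$ be the set of heavy cells in $W$, and let $\xi=(\sigma,W_h)$. The
contents of the cells in $W_h$ are not part of $\xi$. We claim that
\begin{equation}\label{eq:entropy}
H(\xi\mid Z)=o(\ell).
\end{equation}
The list $\sigma$ has a prefix-free encoding with $2w+1$ bits per cell and one
final bit. By (c), $H(\sigma\mid Z)\leq(2w+1)D\ell/w^2+1=o(\ell)$. Next,
\[|W_h|\cdot\frac{\nu}{D^3\ell}\leq\sum_{a\in W}|Y_a|\leq D|Q_W|,\]
so $\Ex|W_h|\leq\delta L$ by \eqref{eq:delta}. Given $(Z,\sigma)$, we can
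describe $W_h$ by a vector of $L$ bits, one for each heavy cell, padded with
zeros. Let $h$ be the binary entropy function. By subadditivity of entropy and
concavity of $h$,
\[H(W_h\mid Z,\sigma)\leq L\,h(\delta)
=\Oh\Bigl(\ell\,\frac{D^5\log J}{J}\Bigr)=o(\ell),\]
because $D^5\leq(\log m)^{5/6}$. This proves \eqref{eq:entropy}.

\medskip\noindent\emph{Step 4: exceptional edges.}
We define three kinds of exceptions.

A vertex $q\in Q_0$ is \emph{exposed} if $\pi(q)$ meets $W_h$, or if its
request on the hybrid memory does not answer \emph{consistent} within $t$
probes. The set $Q_1$ of exposed vertices is determined by $(Z,\xi)$. On the
true memory, a vertex of $Q_1\setminus Q_W$ makes more than $t$ probes or
answers \emph{failed}. For an executed $q_{\tau+1}$ that answer is wrong, by
(C2). Using \eqref{eq:next}, \eqref{eq:delta}, (a) and Markov's inequality,
\begin{equation}\label{eq:exposed}
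\Ex|Q_1|/\nu\leq\delta+\frac{\mu}{t+1}+\frac13+m^{-1/8}
\leq\frac13+\eta+o(1).
\end{equation}

An edge between $u\in U$ and $q\in Q_0$ is \emph{dense} if $e(u,Y_a)>d$ for
some light cell $a\in\pi(q)$. Since $\ell\geq\sqrt T$, inequality
\eqref{eq:sparse} applies to $Y_a$ for every light $a$. So there are at most
$d\sum_a|Y_a|\leq dt\nu\leq\eta D\nu$ dense edges.

A vertex $u\in U$ \emph{touches} a cell $a$ if $e(u,Y_a)>0$. A step $k$ of the
epoch is \emph{crowded} if $u_k$ touches a light cell that is also touched by
$u_{k'}$ for an earlier step $k'$ of the epoch. A vertex touches at most $Dt$
cells, and a light cell is touched by at most $\nu/(D^2\ell)$ vertices. So,
whatever the earlier draws are, at most $t\nu/D\leq\eta\nu$ values of $u_k$
make step $k$ crowded.

For a step $k$ of the epoch, let $f_k=1$ if the step is crowded. Otherwise, let
$f_k$ be the fraction of the $D$ edges at $u_k$ that are dense or end in an
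exposed vertex. Fix $Z$. For each fixed value of $\xi$, these definitions make
$f_k$ a function of the epoch's draws from $U$ up to step $k$. As the graph is
regular, the average of this function over a uniform $u_k$ is at most
$p_\xi=2\eta+|Q_1|/\nu$. We apply Lemma~\ref{lem:advice} given $Z$, and then
average over $Z$. By \eqref{eq:entropy} and \eqref{eq:exposed},
\begin{equation}\label{eq:exceptions}
\Ex\sum_kf_k\leq\bigl(\tfrac12+\tfrac92\eta+o(1)\bigr)\ell.
\end{equation}

\medskip\noindent\emph{Step 5: counting conflicts.}
A \emph{test} is a step $k$ of the epoch in which $u_k$ is executed, together
with an edge from $u_k$ to some $q\in Q_0$. By (C1), at most $2\eta\nu$
vertices are ever blocked. So $u_k$ is blocked with probability at most
$2\eta$, and in expectation at most $2\eta D$ of its edges end outside $Q_0$.
The expected number of tests is therefore at least $(1-4\eta)\ell D$. Every
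test is of one of three types.
\begin{itemize}
\item The step is crowded, the edge is dense, or $q$ is exposed. There are at
most $D\sum_kf_k$ such tests.
\item None of this holds, and $\pi(q)$ contains a cell $a\in W$. Since $q$ is
not exposed, $a$ is light. Since the edge is not dense, $e(u_k,Y_a)\leq d$.
Moreover $u_k$ touches $a$, which happens in at most one uncrowded step. So
there are at most $d|W|$ such tests. By (b), $\Ex[d|W|]\leq\eta^2\ell D$.
\item The test is of neither type above. Then $q$ is not exposed and not in
$Q_W$, so its request answers \emph{consistent} on the true memory. By (C3),
this answer is wrong. The draws alone determine the request sequence and the
set of tests. For fixed draws, each test yields a wrong answer with probability
at most $1/3$. So there are at most $\ell D/3$ such tests in expectation.
\end{itemize}
Adding up and using \eqref{eq:exceptions}, we obtain
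\[1-4\eta\leq\tfrac12+\tfrac92\eta+\eta^2+\tfrac13+o(1).\]
The left side is $0.96$, and the right side is less than $0.88+o(1)$. This is a
contradiction for large $m$.
\end{proof}

\subsection{Sparse Graphs}\label{sec:conflict:graphs}
Let $s\leq\Lambda$ be a power of two and let $n=m/s$. Consider two partitions
of $[m]$ into $n$ blocks of size $s$, called \emph{rows} and \emph{columns}. We
write $\row(i)$ and $\col(i)$ for the blocks that contain $i$. The graph $G$
has the columns as side $U$, the rows as side $Q$, and an edge between
$\col(i)$ and $\row(i)$ for each $i\in[m]$. It is $s$-regular.

\begin{lemma}[Random Partitions]\label{lem:random}
If the two partitions are uniform and independent, then $G$ is
$(4,n^{4/5})$-sparse with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Number the blocks of each partition at random. Suppose that a set $X$ of
columns and a set $Y$ of rows violate sparsity, and let $v=|X|+|Y|$. Then
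$2v<e(X,Y)\leq s|Y|\leq sn^{4/5}$. There are at most
$\binom{2n}{v}\leq(6n/v)^v$ choices for the numbers of the blocks in $X$ and
$Y$. The rows in $Y$ contain at most $sv$ indices. Any $2v$ of these all lie in
columns of $X$ with probability at most $(v/n)^{2v}$. So a violation of size
$v$ has probability at most
\[\Bigl(\frac{6n}{v}\Bigr)^v\Bigl(\frac{3s}{2}\Bigr)^{2v}
\Bigl(\frac vn\Bigr)^{2v}=\Bigl(\frac{27s^2v}{2n}\Bigr)^v
\leq\bigl(7s^3n^{-1/5}\bigr)^v.\]
The sum over $v\geq1$ is $o(1)$.
\end{proof}

An equality constraint involves two variables, so we also need a graph on
pairs. The graph $G^{\otimes2}$ has the ordered pairs of columns as side $U$
and the ordered pairs of rows as side $Q$. For each $(i,j)\in[m]^2$ it has an
edge between $(\col(i),\col(j))$ and $(\row(i),\row(j))$. It is $s^2$-regular.

\begin{lemma}[Pairs]\label{lem:pairs}
If $G$ is $(4,n^{4/5})$-sparse, then $G^{\otimes2}$ is $(8s,n^{8/5})$-sparse.
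\end{lemma}
\begin{proof}
Let $X\subseteq U$ and $Y\subseteq Q$ with $|Y|\leq n^{8/5}$. Let $Y_1$ consist
of those $(a,a')\in Y$ for which at most $n^{4/5}$ pairs of $Y$ have second
component $a'$, and let $Y_2=Y\setminus Y_1$. At most $n^{4/5}$ second
components occur in $Y_2$. Hence at most $n^{4/5}$ pairs of $Y_2$ have any
given first component.

For a column $b$ and a row $a'$, let
\[y(b,a')=|\{i\in b\mid(\row(i),a')\in Y_1\}|,\quad
x(b,a')=|\{j\in a'\mid(b,\col(j))\in X\}|.\]
Grouping the edges $(i,j)$ by $\col(i)$ and $\row(j)$ shows that
$e(X,Y_1)=\sum_{b,a'}x(b,a')\,y(b,a')$. We have $x(b,a')\leq s$ and
$\sum_{b,a'}x(b,a')=s|X|$. For fixed $a'$, apply the sparsity of $G$ to the
rows $\{a\mid(a,a')\in Y_1\}$ and the columns $\{b\mid y(b,a')>2\}$. Summing
the result over $a'$ gives $\sum_{b,a'}\max(y(b,a')-2,0)\leq2|Y_1|$. Therefore
\[e(X,Y_1)\leq\sum_{b,a'}\bigl(2x(b,a')+s\max(y(b,a')-2,0)\bigr)
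\leq2s|X|+2s|Y_1|.\]
Exchanging the two components gives the same bound for $Y_2$. So
$e(X,Y)\leq4s(|X|+|Y|)$.
\end{proof}

\section{Lower Bounds for Built-in Constraints}\label{sec:lower}
We now construct conflict systems for the programs of
Section~\ref{sec:prelim:programs}. One system suffices for suspended guards
(Section~\ref{sec:lower:set}). For equality, we use a series of systems that
all charge the same $m$ constraints (Section~\ref{sec:lower:eq}).
Sections~\ref{sec:lower:comparison} and~\ref{sec:lower:cc} draw the
consequences.

\subsection{Suspended Guards}\label{sec:lower:set}
\begin{theorem}\label{the:set}
Let $1\leq S\leq\Lambda$ and $m/S\leq B\leq m$. For every on-line
implementation of the disjoint sets program, there are a goal of $m$
constraints, with at most $S$ on each variable, and a consistent sequence of at
most $B$ requests, on which it makes $\Omega(BS)$ expected probes.
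\end{theorem}
\begin{proof}
Let $s$ be the largest power of two with $s\leq S$. By Lemma~\ref{lem:random},
we can fix partitions for which $G$ is $(4,n^{4/5})$-sparse. Introduce a set
variable $X_v$ for each vertex $v$ of $G$, and let the goal contain
$\texttt{disjoint}(X_{\row(i)},X_{\col(i)})$ for each $i\in[m]$.

The graph of the conflict system consists of $s^2$ disjoint copies of $G$.
Vertex $v$ of copy $\gamma\in[s^2]$ is labeled $\texttt{add}(\gamma,X_v)$. The
initial sequence is empty, and a vertex is blocked once one of its neighbors
has been executed. We take $\nu=ms$, $D=s$, $d=4$ and
$T=\lfloor\eta B/2\rfloor$.

For large $m$ we have $T\geq\sqrt m$ and $\nu/\sqrt T\leq n^{4/5}$. Sparsity
carries over to disjoint unions. A draw blocks at most $s\leq\eta\nu/(2T)$
vertices, which gives (C1). The program fails exactly when the requests of two
adjacent vertices have been made, which gives (C2) and (C3). A run makes at
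most $2T\leq B$ requests. By Lemma~\ref{lem:conflict} it costs
$\Omega(Ts)=\Omega(BS)$ expected probes, and some fixed outcome of the draws
costs at least the average.
\end{proof}

\subsection{Equality}\label{sec:lower:eq}
We start from the goal $\{\texttt{f}(X_i,Y_i,i)\mid i\in[m]\}$ with $2m$
distinct variables, and unify the $X_i$ among themselves and the $Y_i$ among
themselves along random balanced trees. The few equalities that could cause
failure are left out.

Formally, we maintain two partitions of $[m]$, into \emph{row classes} and into
\emph{column classes}. Initially all classes are singletons. A \emph{merge}
replaces two row classes $a$ and $a'$ by their union. Its request is
$\texttt{eq}(X_{\min a},X_{\min a'})$. The merge is a \emph{clash} if some
$i\in a$ and $j\in a'$ are in the same column class at that moment. The request
is issued unless the merge is a clash or one of $a$ and $a'$ is \emph{broken}.
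The union is broken if and only if the request is not issued, and singletons
are not broken. Merges of column classes are defined symmetrically, using the
variables $Y_i$.

The merges take place in phases $s=1,2,4,\ldots$, with $s\leq\Lambda$. When
phase $s$ starts, all classes have size $s$. These classes are the rows and
columns of the phase, and there are $n=m/s$ of each. A row or column is
\emph{used} once it has taken part in a merge. The phase begins with
$T=\lfloor\eta n/10\rfloor$ steps. Each step draws a uniform ordered pair of
rows, and then a uniform ordered pair of columns. A drawn pair is merged if its
members are distinct and unused. After these steps, the unused rows are merged
along a uniformly random perfect matching, and then the unused columns are
merged in the same way.

\begin{lemma}[Consistency]\label{lem:consistent}
The issued requests form a consistent sequence. If $i$ and $j$ are in the same
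unbroken row class, then $X_i\sim X_j$, and similarly for column classes.
\end{lemma}
\begin{proof}
The second claim holds because all merges that built an unbroken class were
issued. For the first, note that the requests of all merges, issued or not,
form a forest on the variables. The path from $X_i$ to $X_j$ in this forest
contains the request of the merge that first put $i$ and $j$ in one row class.
The same holds for columns. If $X_i\sim X_j$ and $Y_i\sim Y_j$ for $i\neq j$,
then both of these merges were issued. But the later of the two is a clash.
\end{proof}

\begin{lemma}[Phases]\label{lem:phase}
With probability $1-o(1)$ over the earlier phases, the $T$ steps of phase $s$
are a run of a conflict system with parameters $(n^2,s^2,8s,T)$.
\end{lemma}
\begin{proof}
Which classes are merged does not depend on which requests are issued. Rows and
columns are merged independently, and each phase treats its rows symmetrically
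and its columns symmetrically. So the partitions at the start of phase $s$ are
uniform and independent, and Lemma~\ref{lem:random} applies to them.

Each broken class has a clash among the merges that built it. Each clash
creates a new pair $\{i,j\}$ that shares both a row class and a column class.
So the expected number of broken rows and columns is at most
$\binom m2\bigl(\frac{s-1}{m-1}\bigr)^2\leq s^2$. Hence with probability
$1-o(1)$, the graph $G$ is $(4,n^{4/5})$-sparse and at most $\sqrt n$ rows and
columns are broken. Fix an outcome of the earlier phases for which this holds.

The initial sequence consists of the requests issued so far. The graph is
$G^{\otimes2}$, with a pair of rows $(a,a')$ labeled
$\texttt{eq}(X_{\min a},X_{\min a'})$, and similarly for columns. It is sparse
enough by Lemma~\ref{lem:pairs}, since $n^2/\sqrt T=\Oh(n^{3/2})$. A pair is
blocked if its members are equal, if one of them is used or broken, or if
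merging them would be a clash. With this rule, a drawn pair is executed exactly
when its request is issued.

A blocked pair stays blocked. Initially, $2n$ pairs have equal members, at most
$2n\sqrt n$ have a broken member, and at most $2ms$ would clash. Their total is
$o(n^2)$. A merge blocks at most $4n$ pairs on its own side and at most $2s^2$
on the other side. Since $4n+2s^2\leq5n\leq\eta n^2/(2T)$, condition (C1)
holds. Condition (C2) is Lemma~\ref{lem:consistent}.

For (C3), consider the edge $(i,j)$ between an executed pair
$u=(\col(i),\col(j))$ and a pair $q=(\row(i),\row(j))$ that was not initially
blocked. Since $u$ was executed, its columns are distinct and their union is
unbroken. So $i\neq j$ and $Y_i\sim Y_j$. Both rows of $q$ are unbroken, so the
request of $q$ entails $X_i=X_j$, and the program fails.
\end{proof}

The main theorem follows by adding up the phases.

\begin{theorem}\label{the:eq}
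Let $B\leq m$, $K\leq\Lambda$ and $BK\geq16m$. For every on-line implementation
of the congruence program, there are a goal of $m$ constraints and a consistent
sequence of at most $B$ requests, during which no variable occurs in more than
$K$ keys, on which it makes $\Omega(m\log(BK/m))$ expected probes. In
particular, $m$ requests can force $\Omega(m\log\log m)$ expected probes.
\end{theorem}
\begin{proof}
Let $s_0$ be the least power of two with $s_0\geq2m/B$, and let $s_1$ be the
largest power of two with $s_1\leq K/2$. We apply the equalities issued before
phase $s_0$ to the goal, as a substitution. The implementation receives the
resulting goal, followed by the requests issued in phases
$s_0,2s_0,\ldots,s_1$. Phase $s$ has $m/s$ merges, so there are at most
$2m/s_0\leq B$ requests. No class grows beyond $2s_1\leq K$ elements.

Moving a part of the initial sequence into the goal preserves (C1)--(C3). Also,
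$s^2\leq(\log m)^{1/6}$ and $T\geq\sqrt m$ in every phase. By
Lemmas~\ref{lem:phase} and~\ref{lem:conflict}, each of the phases therefore
costs $\Omega(Ts^2/(8s))=\Omega(m)$ expected probes. Since $s_0<4m/B$ and
$s_1>K/4$, the number of phases is
\[1+\log(s_1/s_0)\geq\log(BK/m)-3\geq\tfrac14\log(BK/m).\]
Some fixed outcome of the random merges costs at least the average. For the
last claim, take $B=m$ and $K=\lfloor\Lambda\rfloor$.
\end{proof}

\subsection{Comparison with the Meta-Complexity Result}
\label{sec:lower:comparison}
If we also count the time to read the goal, the bounds meet.

\begin{corollary}\label{cor:tight}
Let $B\leq m$ and $1\leq K,S\leq\Lambda$. Consider goals of $m$ constraints and
request sequences whose parameters are at most $B$, $K$ and $S$. On a word RAM
with word size $\Theta(\log m)$, the optimal worst case expected runtime of an
on-line implementation is $\Theta(m\log(2+BK/m))$ for the congruence program,
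and $\Theta(m+BS)$ for the disjoint sets program.
\end{corollary}
\begin{proof}
If $BK<16m$ or $BS<m$, the respective lower bound is the cost of reading the
goal. Otherwise it is Theorem~\ref{the:eq} or Theorem~\ref{the:set}. For the
disjoint sets program, it suffices to check the at most $S$ constraints on the
variable of each request. For the congruence program, keep the pairs
$(X_i,Y_i)$ in a hash table with expected constant time operations, and rehash
as in the proof of Theorem~\ref{the:upper}. Until the program fails, a class
has no more variables than key positions. So the variables of the lighter class
can be relabeled directly, and no inverse Ackermann factor arises.
\end{proof}

Thus, in this range, neither of the first two terms in Theorem~\ref{the:upper}
can be improved. The hard instances only have static priorities, and in them no
multi-headed rule ever fires. The whole cost lies in confirming that there is
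nothing to do.

De Koninck translates the ground part of \chrrp{} into Logical Algorithms, and
notes that a translation of the full language would have to implement the
built-in solver \cite[Section 4]{dk}. Theorem~\ref{the:eq} limits such
translations. Suppose that the target language is executed on-line in constant
time per assertion and strong prefix firing, as in the static priority
implementation of \cite{la}. Then any translation of the congruence program
must raise the number of these events from $\Oh(m)$ to $\Omega(m\log\log m)$ on
some inputs. Adding a union-find solver is not enough.

\begin{example}[Less-or-Equal]
The bound also applies to the usual \texttt{leq} program, analysed in
\cite[Section 6.1]{dk}, extended with the rule for \texttt{eq}/2. Replace each
$\texttt{f}(X_i,Y_i,i)$ by $\texttt{leq}(X_i,Y_i)$. No request in our
construction unifies an $X_i$ with a $Y_j$, so the reflexivity, antisymmetry
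and transitivity rules never apply, and $M=\Oh(m)$. The idempotence rule
\verb!leq(X,Y) \ leq(X,Y) <=> true! first fires exactly when the congruence
program fails. An on-line implementation that reports this firing therefore
needs $\Omega(m\log\log m)$ time.
\end{example}

\subsection{Incremental Congruence Closure}\label{sec:lower:cc}
A structure for incremental congruence closure supports two operations: adding
an equation between ground terms, and asking whether the equations so far imply
that two given constants are equal.

\begin{corollary}\label{cor:cc}
In the cell probe model with polylogarithmic word size, every structure for
incremental congruence closure that answers each query correctly with
probability at least $2/3$ makes $\Omega(m\log\log m)$ expected probes on some
sequence of $\Oh(m)$ operations. This holds even if all equations have the form
$a=b$ or $g(a,b)=c$ for constants $a$, $b$ and $c$.
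\end{corollary}
\begin{proof}
A majority vote among a constant number of independent copies reduces the error
probability to $1/24$. We use the result to implement the congruence program.
Regard the variables of the goal as constants. For $r=1,2$, take a binary
symbol $g_r$, new constants $c_{r,0}$ and $c_{r,1}$, and an independent uniform
map $\chi_r:[m]\to\{0,1\}$. Add the equations $g_r(X_i,Y_i)=c_{r,\chi_r(i)}$.
For each request, add its equation and ask whether $c_{r,0}=c_{r,1}$ for
$r=1,2$. Answer \emph{failed} if either reply is positive.

After a consistent sequence, neither equality is implied: the classes of $\sim$
and the four new constants form a model of the equations. After a request that
causes failure, there are $i\neq j$ with $X_i\sim X_j$ and $Y_i\sim Y_j$. With
probability $3/4$ we have $\chi_r(i)\neq\chi_r(j)$ for some $r$, and then
$c_{r,0}=c_{r,1}$ is implied. The error probability is thus at most
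$1/4+2/24=1/3$. Now apply Theorem~\ref{the:eq}, and fix the maps $\chi_r$ that
maximize the expected cost.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have studied the two terms that built-in constraints add to the
meta-complexity theorem for \chrrp{}. For flat on-line executions with
$M=\Theta(m)$, $B\leq m$ and $K,S\leq(\log m)^{1/12}$, the term $BS$ is optimal
in the worst case over solvers, and the best replacement for $BK$ is
$M\log(2+BK/M)$. In particular, no on-line implementation of CHR with logical
variables achieves constant, or inverse Ackermann, time per assertion and
prefix firing. These are asymptotic statements, and we have not tried to
optimize the constants or the exponent $1/12$.

\subsection{Related Work}
The parameters $B$, $K$ and $S$ are due to De Koninck \cite{dk}, who builds on
\cite{la}. Both papers give upper bounds on the cost of matching. The algorithm
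of Section~\ref{sec:upper} comes from congruence closure \cite{dst,no}. The
congruence program can also be read as detecting parallel edges while vertices
of a bipartite graph are identified. For edge contractions in planar graphs,
Holm et al.\ \cite{holm} do this in linear total time. By
Theorem~\ref{the:eq}, linear time is impossible for vertex identifications in
general graphs.

The epochs in Lemma~\ref{lem:conflict} are those of the chronogram method of
Fredman and Saks \cite{fs}. The closest earlier arguments are the lower bounds
for buffered membership structures by Yi and Zhang \cite{yz}, Verbin and Zhang
\cite{vz}, and Iacono and P\u{a}tra\c{s}cu \cite{ip}. From these we take the
idea of finding an epoch that negative queries rarely probe, although positive
queries must. Their results concern updates that cost less than one probe. We
need a cost of $D/d$ probes for an update that affects $D$ related queries.

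Panigrahy, Talwar and Wieder \cite{ptw} derive a lower bound on update time
from the expansion of the graph between updates and queries. Their dynamic bound
is restricted to structures of low contention, in which no cell is read by too
many queries. Our light cells correspond to that restriction, and inequality
\eqref{eq:sparse} plays the role of their shattering property. Steps~1 to~3 of
our proof remove the restriction when the degree is small. The other new
ingredient is Section~\ref{sec:lower:eq}: together with Lemma~\ref{lem:pairs},
it shows that every doubling of the classes yields a fresh hard instance on the
same keys.

\subsection{Future Work}
Without a bound on $K$, the complexity of the congruence program lies between
$\Omega(m\log\log m)$ and $\Oh(m\log m)$. We do not know whether the formula of
Corollary~\ref{cor:tight} holds for all $K$. For $B=m/\sqrt K$ it would require
$\Omega(\sqrt K)$ probes per request. Once $K$ is superpolylogarithmic, this is
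far beyond the roughly log-squared cell probe bounds known for explicit dynamic
problems \cite{larsen,ko}. Our results also say nothing about the off-line
case, in which all equations are given at once.

Finally, Theorem~\ref{the:set} uses set constraints. It would be interesting to
characterize the solvers for which the term $BS$ is necessary.

\end{document}
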